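# What Is the Dual Network Worth at Decision Time? Optimal Feasibility Repair for Neural Decision Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented Lagrangian training of a constrained decision rule produces two networks, one for decisions and one for multipliers. Usually the first is projected onto the feasible set and the second is discarded. We determine what this loses. Suppose the architecture approximates the optimal rule to accuracy $\delta$ and its multiplier to accuracy $\eta\ge\delta$. A final projection guided by the dual network gives an exactly feasible rule with excess cost $O(\delta\eta)$, plus statistical and optimization errors. No realizability, margin or strict complementarity condition is needed. When $\eta=\delta$, this is $O(\delta^2)$, whereas Euclidean projection can lose $\Omega(\delta)$ for every penalty and temperature. On polytopes, the best repair that sees only the primal output loses $\Theta(\delta^{4/3})$. More generally, the minimax repair error is $\Theta(\min\{\delta\eta,\delta^{4/3}\})$ on polytopes and $\Theta(\delta\eta)$ on an explicit convex body in $\mathbb R^3$.

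## 1 Introduction

In contextual stochastic optimization (CSO), a decision rule maps observed covariates to an action. Linear, kernel and neural rules are cheap to evaluate, but their outputs need not satisfy the constraints [Ban and Rudin, 2019, Bertsimas and Koduri, 2022]. One remedy is to train through a layer that enforces feasibility [Amos and Kolter, 2017]. Another is to train against a multiplier network [Park and Van Hentenryck, 2022].

Liu et al. [2025] take the second route. They train two mean-field networks on an entropy-regularized augmented Lagrangian and project the primal output once, at the end. Their analysis assumes that both the optimal rule and its multiplier are networks. The last line of their algorithm makes no use of the dual network. We ask whether it should, and how much can be gained.

There is a simple reason to expect a gain. At an active constraint, the learned decision may fall on either side of the boundary. Projection corrects the outward errors. It leaves the inward errors, each of which costs its length times the multiplier. A point just inside the boundary may, however, be the correct decision for some other context. The multiplier distinguishes these two cases.

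In this paper, we turn this observation into upper and lower bounds. We change the last line of the algorithm and prove an oracle inequality whose approximation term is the *product* of the primal and dual errors. Existing bounds for constrained learning contain the primal error times the *norm* of the multiplier [Chamon and Ribeiro, 2020]. In the smooth convex setting, we replace that norm by the distance from the multiplier to the network class. We then determine the best possible repair with and without a dual estimate, and show that the exponents $1$ and $4/3$ occur for trained networks. Finally, we show that making the dual network more expressive than the primal one can destroy the gain.

## 2 Model Setup

### 2.1 Contextual Stochastic Optimization

Let $(X,Z)\sim\mathcal D$, and let $\hat{\mathcal D}$ be the empirical distribution of $n$ independent samples $(x_i,z_i)$. The feasible set $\mathcal Y\subset\mathbb R^k$ is nonempty, compact and convex. The cost $\Psi(y,z)$ is convex in $y\in\mathbb R^k$. Put $\psi_x(y)=\mathbb E[\Psi(y,Z)\mid X=x]$ and fix a measurable $f_\star(x)\in\arg\min_{\mathcal Y}\psi_x$. The suboptimality of a feasible rule is

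$$\mathrm{Gap}(f)=\mathbb E_X[\psi_X(f(X))-\psi_X(f_\star(X))].$$

The benchmark is therefore the best measurable feasible rule. We write $|\cdot|$ for the Euclidean norm and $\Pi$ for Euclidean projection. For functions, $\|\cdot\|$ and $\|\cdot\|_n$ are the $L^2$ norms under $\mathcal D$ and $\hat{\mathcal D}$, and $\hat{\mathbb E}$ is the sample average. For matrices, $\|\cdot\|$ is the operator norm.

### 2.2 Augmented Lagrangian on the Function Space

Write $\mathcal Y=\{y:Gy\in K\}$ in one of two forms.

* **Polyhedral form.** Here $K=\{s:s_j=b_j\text{ for }j\in I_=,\ s_j\le b_j\text{ for }j\in I_\le\}$. We set $g(y)=Gy-b$.
* **Set form.** Here $G=I$ and $K=\mathcal Y$, which may be any compact convex set.

For a penalty $\lambda>0$, define

$$L(f,\Lambda)=\hat{\mathbb E}\Big[\Psi(f(X),Z)+\min_{s\in K}\Big\{\Lambda(X)^{\mathsf T}(Gf(X)-s)+\frac\lambda2|Gf(X)-s|^2\Big\}\Big].\tag{1}$$

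In the polyhedral form, this is exactly the objective of Liu et al. [2025] for linear constraints. The set form differs from their treatment of nonlinear constraints. It evaluates $\Pi_{\mathcal Y}$ during training, but never differentiates it.

### 2.3 Neural Network Parameterization and Repair Algorithm

Both networks have the mean-field form

$$h_\mu(x)=\mathbb E_{(a,w)\sim\mu}[a\,\sigma(x,w)],$$

with the **same activation** $\sigma(x,w)\in\mathbb R^q$, $|\sigma|\le1$. The output weight $a$ is a matrix with $q$ columns. Taking $q=1$ gives one-hidden-layer networks. Taking $\sigma$ independent of $w$ gives linear rules in fixed features.

Let $\mu_0,\nu_0$ be standard Gaussian laws. Noisy descent-ascent with weight decay at temperature $\tau$ targets the saddle point of

$$E_\tau(\mu,\nu)=L(h_\mu,h_\nu)+\tau\mathsf{KL}(\mu\|\mu_0)-\tau\mathsf{KL}(\nu\|\nu_0).$$

We suppose that training returns $\bar f=h_{\bar\mu}$ and $\bar\Lambda=h_{\bar\nu}$ such that

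$$E_\tau(\bar\mu,\nu)-\epsilon\le E_\tau(\bar\mu,\bar\nu)\le E_\tau(\mu,\bar\nu)+\epsilon\quad\text{for all }\mu,\nu,\tag{2}$$

where all measures have finite relative entropy. Our results apply to any optimizer that achieves (2).

**Algorithm 1** Dual-guided repair

1. **Input:** a context $x$ and the trained pair $(\bar f,\bar\Lambda)$.
2. Set $s=\Pi_K(G\bar f(x)+\bar\Lambda(x)/\lambda)$ and $r=G\bar f(x)-s$.
3. In the set form, **output** $\hat f(x)=s$.
4. In the polyhedral form, set $J=\{j\in I_\le:b_j-s_j\le|r|\}$ and **output** $\hat f(x)=\Pi_J\bar f(x)$.

Here $\Pi_J$ projects onto the face $\mathcal Y_J=\{y\in\mathcal Y:g_j(y)=0\text{ for }j\in J\}$ if that face is nonempty, and onto $\mathcal Y$ otherwise. The output is feasible for every context. The repair uses neither the cost nor the data.

## 3 Main Results

Suppose that networks of bounded complexity approximate $f_\star$ and its multiplier to within $\delta$ and $\eta\ge\delta$ in $L^2$. Theorem 1 shows that, with $\lambda=\eta/\delta$ and accurate training,

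$$\mathbb E\,\mathrm{Gap}(\hat f)=O(\delta\eta+\rho_n).$$

The statistical term $\rho_n$ is $n^{-1/2}$ for smooth convex expected costs. For strongly convex costs and sigmoid networks on $\mathbb R^d$, it is $n^{-(d+2)/(2d+3)}$.

Theorem 2 determines the worst-case excess cost of repairing arbitrary estimates with these accuracies. Each entry below is tight up to constants.

| Repair | Any polytope with at least two points | Hardest convex set |
|---|---|---|
| Euclidean projection | $\delta$ | $\delta$ |
| Best use of the primal estimate | $\delta^{4/3}$ | $\delta$ |
| Best use of both estimates | $\min\{\delta\eta,\delta^{4/3}\}$ | $\delta\eta$ |

On a polytope, a dual estimate thus improves the order of the error precisely when $\eta\ll\delta^{1/3}$.

Theorem 3 shows that the separation persists for exactly trained networks with infinite data. On one problem with three contexts, Algorithm 1 loses $O(\delta^2)$. On the same problem, projection loses $\Omega(\delta)$ for every $(\lambda,\tau)$, and so does every feasible rule in the network class.

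Full statements are in Appendices C and D, and proofs are in Appendix E.

## 4 Conclusion

The multiplier network carries information that the primal output lacks, and using it in the final projection can square the approximation error. Our results concern approximate saddle points at infinite width. We do not prove convergence of a training algorithm. We also leave open whether the product bound holds when curved constraints enter the Lagrangian through nonlinear functions $g_j$ rather than through the set form.

# A Related Literature

**Learning under Pointwise Constraints.** The closest work is Liu et al. [2025], whose formulation we use. Multiplier models appear earlier in Narasimhan et al. [2020] and Park and Van Hentenryck [2022]. Chamon and Ribeiro [2020] and Boero et al. [2026] give duality-based guarantees of approximate optimality and approximate feasibility. They allow nonconvex parameterizations and data-dependent constraints, which we do not. Our more structured setting yields exact feasibility and a second-order approximation term.

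**Feasibility Repair.** Chen et al. [2023] and Aebersold et al. [2026] observe empirically that repairing only at test time can give poor objective values, and they involve the repair in training. Lin et al. [2026] construct smooth feasible policies and prove universal approximation. We are not aware of earlier minimax rates for the repair step itself.

**Ideas from Numerical Analysis.** The product of a multiplier norm and an approximation error goes back to Falk [1974]. Burman et al. [2019] prove primal-dual best-approximation estimates for augmented Lagrangian finite elements. These are the nearest analogue of Proposition 2. The need for compatible primal and dual spaces is classical [Brezzi, 1974], and Theorem 3(c) is a form of locking. Meyer and Rösch [2004] gain an order of accuracy in optimal control by projecting an adjoint state. Step 3 of Algorithm 1 uses the normal-map parameterization of Robinson [1992], and Step 4 is related to active-set identification [Facchinei et al., 1998]. Our contribution is the excess-cost bound for an exactly feasible learned rule, together with the lower bounds.

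# B Derivation of the Repair Step

Let $\Lambda_\star(x)$ be a multiplier for the conditional problem. That is, $\Lambda_\star(x)$ lies in the normal cone of $K$ at $Gf_\star(x)$, and $\nabla\psi_x(f_\star(x))=-G^{\mathsf T}\Lambda_\star(x)$. Dropping the argument $x$ from these functions, we have

$$\psi_x(y)-\psi_x(f_\star)=D_x(y)+\Lambda_\star^{\mathsf T}G(f_\star-y),\tag{3}$$

where $D_x(y)=\psi_x(y)-\psi_x(f_\star)-\nabla\psi_x(f_\star)^{\mathsf T}(y-f_\star)\ge0$. The first term in (3) is quadratic in the decision error. The second is linear.

For a decision $y$ and a scaled multiplier $l$, put

$$s=\Pi_K(Gy+l),\qquad r=Gy-s,\qquad\gamma=\Lambda_\star^{\mathsf T}(Gf_\star-s)\ge0,$$

and define the *defect*

$$\Delta_x(y,l)=D_x(y)+\gamma+|r|^2.$$

Write $\bar\Delta(x)=\Delta_x(\bar f(x),\bar\Lambda(x)/\lambda)$. At these arguments, $s$ is the minimizing slack variable in (1). Training controls $\gamma$, which is the linear term of (3) with $s$ in place of $Gy$. Algorithm 1 therefore looks for a feasible decision whose slacks are at most a constant times those of $s$.

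# C Performance Guarantees

**Assumption 1** (Cost)**.** Each $\psi_x$ is $\beta$-smooth and $\alpha$-strongly convex on $\mathbb R^k$, where $\alpha=0$ is allowed. Moreover, $|\nabla\psi_x|\le\ell$ on $\mathcal Y$, and $\Psi(\cdot,Z)-\psi_X(\cdot)$ is almost surely $\ell$-Lipschitz.

With bounded data, this covers linear costs and the squared newsvendor and battery costs of Liu et al. [2025]. It also covers the piecewise linear newsvendor cost when demand has a bounded conditional density.

We fix a bounded measurable multiplier $\Lambda_\star$. In the set form it is $-\nabla\psi_x(f_\star(x))$. In the polyhedral form, one can choose it to be supported on linearly independent rows of $G$.

Let $\mathcal B$ consist of the functions $\int a(w)^{\mathsf T}\sigma(\cdot,w)\,d\pi(w)$, where $\pi$ is a probability measure and $\int|a|\,d\pi\le1$.

**Assumption 2** (Entropy)**.** There are $A>0$ and $p\in(0,2)$ such that $\log N(\varepsilon,\mathcal B,L^2(Q))\le A\varepsilon^{-p}$ for all $\varepsilon>0$ and all finitely supported probability measures $Q$. Here $N$ is the covering number.

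Sigmoid neurons on $\mathbb R^d$ are mixtures of half-space indicators. They therefore satisfy Assumption 2 with $p=2(d+1)/(d+2)$, by the entropy bounds for VC classes and their convex hulls [van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.6.9].

Define the complexity $\Omega(h)=\inf\{\mathsf{KL}(\mu\|\mu_0):h_\mu=h\}$, with $\mu_0$ of the appropriate dimension. A *network* is a function with finite $\Omega$. The approximation error is

$$\mathcal E=\inf_u\big\{\lambda\|u-f_\star\|^2+\tau\Omega(u)\big\}+\inf_v\big\{\lambda^{-1}\|v-\Lambda_\star\|^2+\tau\Omega(v)\big\}.$$

Set $\rho_n=n^{-1/2}$ if $\alpha=0$, and $\rho_n=n^{-2/(2+p)}$ if $\alpha>0$.

Throughout this section, Assumptions 1 and 2 and condition (2) hold, $\lambda\ge1$, and $\rho_n\le\tau\le1$. Constants $C$ depend only on $G,K,\alpha,\beta,\ell,A,p$ and $\sup|\Lambda_\star|$. In particular, they do not depend on $\lambda,\tau,n$ or $\epsilon$.

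We bound the cost by the defect, bound the defect on the sample, and then pass to the population.

### C.1 Repair Error Bound

**Proposition 1.** *For every $x$, the output of Algorithm 1 satisfies*

$$\psi_x(\hat f(x))-\psi_x(f_\star(x))\le C\min\{1,\bar\Delta(x)\}.$$

The set $J$ need not be the true active set. This is why no margin condition appears.

### C.2 Approximation and Regularization Error

**Proposition 2.** *Taking expectation over the sample,*

$$\mathbb E\big[\hat{\mathbb E}\bar\Delta+\tau\Omega(\bar f)+\tau\Omega(\bar\Lambda)\big]\le C(\mathcal E+\rho_n+\epsilon/\tau).$$

The difficulty is a cross term between the learned multiplier and the primal approximation error. Since the activation is shared, $G^{\mathsf T}\bar\Lambda$ is itself a primal network. It is therefore nearly orthogonal to the residual of a regularized least-squares fit to $f_\star$.

### C.3 Generalization Error Bound

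**Proposition 3.** *We have*

$$\mathbb E\,\mathbb E_X\min\{1,\bar\Delta(X)\}\le\mathbb E\big[2\hat{\mathbb E}\bar\Delta+\rho_n\Omega(\bar f)+\rho_n\Omega(\bar\Lambda)\big]+C\rho_n.$$

### C.4 Combining the Bounds

Since $\rho_n\le\tau$, the three propositions give our main guarantee.

**Theorem 1.** *The output of Algorithm 1 is feasible everywhere, and*

$$\mathbb E\,\mathrm{Gap}(\hat f)\le C(\mathcal E+\rho_n+\epsilon/\tau).$$

*In particular, suppose that networks $u,v$ with $\Omega(u),\Omega(v)\le B$ satisfy $\|u-f_\star\|\le\delta$ and $\|v-\Lambda_\star\|\le\eta$, where $0<\delta\le\eta$. Then $\lambda=\eta/\delta$, $\tau=\rho_n$ and $\epsilon\le\rho_n^2$ give*

$$\mathbb E\,\mathrm{Gap}(\hat f)\le C\big(\delta\eta+(1+B)\rho_n\big).$$

*If training uses $\mathcal D$ in place of $\hat{\mathcal D}$, the first bound and Proposition 2 hold with $\rho_n=0$, for every $\tau\in(0,1]$.*

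The choice $v=0$ is always available and gives the first-order term $\delta\max\{\delta,\|\Lambda_\star\|\}$. Any better approximation of the multiplier improves on it. In the realizable case, the theorem gives $O(\rho_n)$ at any fixed penalty $\lambda\ge1$. For comparison, the bound stated in Section C.5 of Liu et al. [2025], under their different regularity assumptions, optimizes to $O(n^{-1/4})$.

# D Lower Bounds

### D.1 The Optimal Repair

An *input of accuracy $(\delta,\eta)$* is a random quadruple $(u,v,u_\star,v_\star)$ of vectors in $\mathbb R^k$ with the following properties:

* $u_\star\in\mathcal Y$, and $v_\star$ lies in the normal cone of $\mathcal Y$ at $u_\star$, with $|v_\star|\le1$;
* $\mathbb E|u-u_\star|^2\le\delta^2$ and $\mathbb E|v-v_\star|^2\le\eta^2$.

The cost $\frac12|y-u_\star-v_\star|^2$ is minimized over $\mathcal Y$ at $u_\star$, with multiplier $v_\star$. Its excess is

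$$e(y)=v_\star^{\mathsf T}(u_\star-y)+\tfrac12|y-u_\star|^2.$$

Define $V_{\mathcal Y}(\delta,\eta)=\inf_T\sup\mathbb E\,e(T(u,v))$. The infimum is over measurable maps into $\mathcal Y$, and the supremum is over inputs of accuracy $(\delta,\eta)$. Since $v=0$ is always admissible when $\eta=1$, the value $V_{\mathcal Y}(\delta,1)$ is the optimal error without a dual estimate.

**Theorem 2.** *Let $\mathcal Y$ contain at least two points. For all sufficiently small $\delta>0$ and all $\eta\in[\delta,1]$, the following hold.*

*(a) $\frac1{16}\min\{\delta\eta,\delta^{4/3}\}\le V_{\mathcal Y}(\delta,\eta)\le2\delta\eta$. The worst-case error of $T(u,v)=\Pi_{\mathcal Y}u$ lies in $[\delta,2\delta]$.*

*(b) If $\mathcal Y$ is a polytope, a repair that ignores $v$ has error at most $C\delta^{4/3}$. Hence $V_{\mathcal Y}(\delta,\eta)=\Theta(\min\{\delta\eta,\delta^{4/3}\})$.*

*(c) If $\mathcal Y=\{y\in[0,1]^2\times[-1,1]:\sqrt{y_1y_2}\ge y_3^2\}$, then $V_{\mathcal Y}(\delta,\eta)\ge\delta\eta/20$.*

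### D.2 Trained Decision Rules

Theorem 2 allows arbitrary estimation errors. We now show that training itself produces the obstructions for polytopes.

Take $\Psi(y,z)=\frac12(y-z)^2$ and $\mathcal Y=[-2,1]$, in polyhedral form with $g(y)=(y-1,-y-2)$. Contexts lie in the unit disc of $\mathbb R^2$, and $\sigma(x,w)=x$. Networks are then linear rules. Train on $\mathcal D$ itself, with $\epsilon=0$.

Call $\mathcal D$ *$\delta$-regular* if $|Z|\le2$ and both $f_\star$ and $\Lambda_\star$ are within $\delta$ in $L^2$ of networks with $\Omega\le2$. By Theorem 1, Algorithm 1 with $\lambda=1$ and $\tau=\delta^2$ has gap $O(\delta^2)$ on every such distribution.

**Theorem 3.** *Let $0<\delta\le1/16$.*

*(a) There is a single $\delta$-regular distribution on which $\mathrm{Gap}(\Pi_{\mathcal Y}\bar f)\ge\delta/600$ for all $\lambda,\tau>0$. On it, every feasible network has gap at least $\delta/3$.*

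*(b) Fix any $\lambda,\tau>0$ and any repair $T(x,\bar f)\in\mathcal Y$ that depends only on the context and the entire primal network. On some $\delta$-regular distribution, its gap is at least $10^{-4}\delta^{4/3}$. For $\lambda=1$ and $\tau=\delta^2$, some such repair has gap $O(\delta^{4/3})$ on all $\delta$-regular distributions.*

*(c) There are a $\delta$-regular distribution and a dual activation, able to represent every function on the support of $X$, for which Algorithm 1 has gap at least $\delta/4$ whenever $\lambda>0$ and $0<\tau\le\delta/16$.*

Part (c) includes $\lambda=1$ and $\tau=\delta^2$. Thus the shared activation cannot simply be dropped from Theorem 1.

# E Omitted Proofs

### E.1 Proofs for Section C.1

In the polyhedral form, let $\varrho_J(y)$ be the largest of the numbers $|g_j(y)|$ for $j\in I_=\cup J$ and $[g_j(y)]_+$ for $j\in I_\le$.

**Lemma 1.** *There is $H>0$ such that $|\Pi_Jy-y|\le H\varrho_J(y)$ for all $J$ and $y$. If $\mathcal Y_J=\emptyset$, then also $\varrho_J(y)\ge1/H$.*

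*Proof.* Hoffman's [1952] bound states that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. Apply it to $\mathcal Y_J$, or to $\mathcal Y$ when $\mathcal Y_J$ is empty, and note that $\varrho_\emptyset\le\varrho_J$. If $\mathcal Y_J$ is empty, minimizing $\varrho_J$ is a linear program whose value is attained and nonzero. There are finitely many sets $J$, so one constant serves for all of them. □

*Proof of Proposition 1.* Fix $x$. Since $D=D_x$ is nonnegative and $\beta$-smooth, we have $|\nabla D|^2\le2\beta D$. Consequently,

$$D(\hat f)\le D(\bar f)+|\nabla D(\bar f)|\,|\hat f-\bar f|+\tfrac\beta2|\hat f-\bar f|^2\le2D(\bar f)+\beta|\hat f-\bar f|^2.$$

The excess cost is at most $\ell\operatorname{diam}\mathcal Y$. By (3), it therefore suffices to prove

$$|\hat f-\bar f|\le C|r|,\qquad\Lambda_\star^{\mathsf T}G(f_\star-\hat f)\le C(\gamma+|r|^2).\tag{4}$$

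In the set form, the two left-hand sides equal $|r|$ and $\gamma$.

In the polyhedral form, put $t_j=b_j-s_j\ge0$, so that $g_j(\bar f)=r_j-t_j$. The definition of $J$ gives $\varrho_J(\bar f)\le2|r|$. Hence $|\hat f-\bar f|\le2H|r|$.

If $\mathcal Y_J$ is empty, then $|r|\ge1/(2H)$, and (4) follows from the boundedness of $\mathcal Y$ and $\Lambda_\star$. Otherwise $g_j(\hat f)=0$ for $j\in J$. For $j\in I_\le\setminus J$ we have $t_j>|r|$, so

$$-g_j(\hat f)\le t_j+|r|+2H\|G\||r|\le(2+2H\|G\|)t_j.$$

Multiply by $\Lambda_{\star,j}\ge0$ and sum. Complementary slackness gives

$$\Lambda_\star^{\mathsf T}G(f_\star-\hat f)=-\sum_{j\in I_\le}\Lambda_{\star,j}\,g_j(\hat f)\le C\sum_{j\in I_\le}\Lambda_{\star,j}\,t_j=C\gamma.\qquad\square$$

### E.2 Proofs for Section C.2

Let $\|h\|_{\mathcal B}$ be the infimum of those $R$ for which every coordinate of $h$ lies in $R\mathcal B$.

**Lemma 2.** *The functional $\Omega$ is convex. For every network $h$, every $x$ and every matrix $Q$,*

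$$|h(x)|^2\le2\Omega(h),\qquad\|h\|_{\mathcal B}^2\le2\Omega(h),\qquad\Omega(Qh)\le\max\{1,\|Q\|^2\}\,\Omega(h).$$

*Proof.* Relative entropy is convex and $\mu\mapsto h_\mu$ is linear, so $\Omega$ is convex. Among laws with mean $m$, the least relative entropy from a standard Gaussian is $|m|^2/2$, attained by the translated Gaussian. The chain rule then gives

$$\Omega(h)=\inf\Big\{\mathsf{KL}(\pi\|\pi_0)+\tfrac12\int|m(w)|_F^2\,d\pi:\ h=\int m(w)\sigma(\cdot,w)\,d\pi\Big\},$$

where $\pi_0$ is the Gaussian law of $w$ and $|\cdot|_F$ is the Frobenius norm. Cauchy–Schwarz gives the first two inequalities. Replacing $m$ by $Qm$ gives the third. □

The next lemma follows the offset chaining method of Liang et al. [2015]. Expectations of suprema are read as outer expectations where necessary.

**Lemma 3.** *Fix $x_1,\dots,x_n$ and $\theta>0$. Let $N_i:\mathbb R^m\to\mathbb R$ be independent random functions with $\mathbb EN_i(y)=0$ for all $y$. Suppose $|N_i|\le U_i$ for deterministic functions $U_i$. Suppose also that $N_i$ and $U_i$ are $L_0$-Lipschitz and that $U_i(0)\le L_0$. Put $S(h)=\frac1n\sum_iN_i(h(x_i))$ and $\rho=n^{-2/(2+p)}$. Then*

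$$\mathbb E\sup_h\big[|S(h)|-\theta n^{-1/2}\|h\|_{\mathcal B}^2\big]_+\le Cn^{-1/2},\tag{5}$$

$$\mathbb E\sup_h\Big[|S(h)|-\frac\theta n\sum_iU_i(h(x_i))^2-\theta\rho\|h\|_{\mathcal B}^2\Big]_+\le C\rho,\tag{6}$$

*where $C$ depends only on $\theta,L_0,m,A,p$.*

*Proof.* For $R\ge1$, the class $\mathcal H_R=\{\|h\|_{\mathcal B}<R\}$ has entropy at most $C(R/\varepsilon)^p$ in $\|\cdot\|_n$. By Hoeffding's inequality, $S$ has sub-Gaussian increments for the metric $Cn^{-1/2}\|\cdot\|_n$. The chaining inequality bounds the sub-Gaussian norm of the modulus of continuity by the entropy integral [van der Vaart and Wellner, 1996, Theorem 2.2.4]. For $\varepsilon\le\sqrt m R$, it gives

$$\Big\|\sup_{h,h'\in\mathcal H_R,\ \|h-h'\|_n\le\varepsilon}|S(h)-S(h')|\Big\|_{L^3}\le Cn^{-1/2}R^{p/2}\varepsilon^{1-p/2}.\tag{7}$$

Write $\Gamma(h)=\frac1n\sum_iU_i(h(x_i))^2$ and $X_R=\sup_{\mathcal H_R}[|S|-\theta\Gamma]_+$. Take a minimal $\varepsilon$-net of $\mathcal H_R$ with $\varepsilon=\sqrt{R\rho}$. Since $n\rho=\rho^{-p/2}$, its log-cardinality is at most $CRn\rho$, and the right side of (7) is at most $CR\rho$.

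For each net point $h'$, Hoeffding's lemma gives $\mathbb E\exp(\pm\theta nS(h')-\theta^2n\Gamma(h')/2)\le1$. Hence

$$\mathbb P\big(|S(h')|-\tfrac\theta2\Gamma(h')>t\big)\le2e^{-\theta nt}.$$

By a union bound, the maximum of $[|S|-\frac\theta2\Gamma]_+$ over the net has $L^3$ norm at most $CR\rho$. Also, $\Gamma(h)\ge\frac12\Gamma(h')-L_0^2\varepsilon^2$ whenever $\|h-h'\|_n\le\varepsilon$. These estimates show that $\|X_R\|_{L^3}\le CR\rho$.

The supremum in (6) is at most

$$X_1+\sum_{R=2,4,8,\dots}[X_R-\theta\rho R^2/4]_+.$$

Since $[x-a]_+\le x^3/a^2$ for $x\ge0$ and $a>0$, the term indexed by $R$ has mean at most $C\rho/R$. This proves (6).

For (5), take $\varepsilon=\sqrt mR$ in (7) and use $\|S(0)\|_{L^3}\le Cn^{-1/2}$. This gives $\|\sup_{\mathcal H_R}|S|\|_{L^3}\le CRn^{-1/2}$, and the same summation applies. □

*Proof of Proposition 2.* Write $f,\Lambda$ for $\bar f,\bar\Lambda$, and let $s,r,\gamma$ be the associated functions of $x$. Condition (2) implies that, for all networks $u,v'$,

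$$L(f,\Lambda)+\tau\Omega(f)\le L(u,\Lambda)+\tau\Omega(u)+\epsilon,\tag{8}$$

$$L(f,v')-\tau\Omega(v')\le L(f,\Lambda)-\tau\Omega(\Lambda)+\epsilon.\tag{9}$$

Fix a deterministic dual network $v$.

**Step 1: Sampling noise.** Set

$$N_i(y)=\Psi(y,z_i)-\psi_{x_i}(y)-\Psi(f_\star(x_i),z_i)+\psi_{x_i}(f_\star(x_i)).$$

Conditionally on the contexts, Lemma 3 applies with $U_i(y)=\ell|y-f_\star(x_i)|$. Define

$$W=\sup_h\big[|S(h)|-\tfrac\alpha4\|h-f_\star\|_n^2-\tfrac\tau4\Omega(h)\big]_+.$$

By Lemma 2 and $\tau\ge\rho_n$, we have $\mathbb EW\le C\rho_n$, using (5) if $\alpha=0$ and (6) otherwise. Since $D_x(y)\ge\frac\alpha2|y-f_\star(x)|^2$,

$$S(u)-S(f)\le2W+\tfrac12\hat{\mathbb E}D(f)+\tfrac\alpha4\|u-f_\star\|_n^2+\tfrac\tau4\big(\Omega(f)+\Omega(u)\big).\tag{10}$$

**Step 2: The primal inequality.** Let $L_\star=\hat{\mathbb E}\Psi(f_\star(X),Z)$. By (3) and $Gf=s+r$,

$$L(f,\Lambda)-L_\star=S(f)+\hat{\mathbb E}[D(f)+\gamma]+\langle\Lambda-\Lambda_\star,r\rangle_n+\tfrac\lambda2\|r\|_n^2.\tag{11}$$

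Choosing the slack $Gf_\star(x)\in K$ in (1) gives

$$L(u,\Lambda)-L_\star\le S(u)+\langle\Lambda-\Lambda_\star,G(u-f_\star)\rangle_n+\tfrac{\beta+\lambda\|G\|^2}2\|u-f_\star\|_n^2.\tag{12}$$

**Step 3: The dual inequality.** The inner minimum in (1) equals $\frac\lambda2\operatorname{dist}(Gf+\Lambda/\lambda,K)^2-|\Lambda|^2/(2\lambda)$. Its gradient in $\Lambda$ is $r$, which is $(1/\lambda)$-Lipschitz in $\Lambda$. Apply (9) with $v'=\Lambda+t(v-\Lambda)$, where $0<t\le1$. Convexity of $\Omega$ gives

$$\langle v-\Lambda,r\rangle_n+\tau\Omega(\Lambda)\le\tau\Omega(v)+\frac t{2\lambda}\|v-\Lambda\|_n^2+\frac\epsilon t.$$

By Lemma 2, $\|v-\Lambda\|_n^2\le4\Omega(v)+4\Omega(\Lambda)$. Taking $t=\tau/8$ and using $\lambda\ge1$, we obtain

$$\langle v-\Lambda,r\rangle_n+\tfrac34\tau\Omega(\Lambda)\le\tfrac54\tau\Omega(v)+8\epsilon/\tau.\tag{13}$$

**Step 4: The cross term.** Let $M=\max\{\lambda,4\|G\|\}$ and

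$$F(u)=\tfrac M2\|u-f_\star\|_n^2+\tau\Omega(u).$$

For $\iota\in(0,1)$, choose $u$ with $F(u)\le\inf F+\iota^2$. Put $h=G^{\mathsf T}(v-\Lambda)/M$. Because the activation is shared, $h$ is a primal network. Expand $F(u)\le F(u+\iota h)+\iota^2$, use convexity of $\Omega$, and divide by $\iota$. This gives

$$\langle\Lambda-v,G(u-f_\star)\rangle_n\le\tau\big(\Omega(u+h)-\Omega(u)\big)+\iota\big(1+\tfrac M2\|h\|_n^2\big).$$

The last term is $o(1)$ as $\iota\to0$, since $h$ does not depend on $u$. With $Q=4G^{\mathsf T}/M$, we have $\|Q\|\le1$ and

$$u+h=\tfrac12(2u)+\tfrac14Qv+\tfrac14(-Q\Lambda).$$

Lemma 2 gives $\Omega(u+h)\le2\Omega(u)+\frac14\Omega(v)+\frac14\Omega(\Lambda)$. Therefore

$$\langle\Lambda-v,G(u-f_\star)\rangle_n\le\tau\big(\Omega(u)+\tfrac14\Omega(v)+\tfrac14\Omega(\Lambda)\big)+o(1).\tag{14}$$

**Step 5: Summation.** Substitute (11) and (12) into (8), add (13), and apply (10) and (14). Two inner products remain on the right, and Young's inequality bounds them:

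$$\langle\Lambda_\star-v,r\rangle_n\le\tfrac\lambda4\|r\|_n^2+\lambda^{-1}\|v-\Lambda_\star\|_n^2,$$

$$\langle v-\Lambda_\star,G(u-f_\star)\rangle_n\le\tfrac\lambda4\|G\|^2\|u-f_\star\|_n^2+\lambda^{-1}\|v-\Lambda_\star\|_n^2.$$

Letting $\iota\to0$ yields

$$\begin{aligned}&\tfrac12\hat{\mathbb E}D(f)+\hat{\mathbb E}\gamma+\tfrac\lambda4\|r\|_n^2+\tfrac34\tau\Omega(f)+\tfrac12\tau\Omega(\Lambda)\\&\qquad\le C\inf F+2\lambda^{-1}\|v-\Lambda_\star\|_n^2+\tfrac32\tau\Omega(v)+2W+9\epsilon/\tau.\end{aligned}$$

Take expectations, using $\mathbb E\inf F\le\inf\mathbb EF$ and $M\le C\lambda$. Minimizing over $v$ completes the proof. □

When training uses $\mathcal D$, the same argument applies with $S=W=0$ and population norms. Together with Proposition 1, this proves the last assertion of Theorem 1.

### E.3 Proofs for Section C.3

*Proof of Proposition 3.* Let $U_x=\min\{1,\Delta_x\}$, viewed as a function of $(y,l)$. The function $\min\{1,D_x\}$ is Lipschitz because $|\nabla D_x|^2\le2\beta D_x$. The functions $\gamma$ and $\min\{1,|r|^2\}$ are Lipschitz because $\Pi_K$ is nonexpansive and $\Lambda_\star$ is bounded. All three terms are nonnegative, so $U_x$ is $C$-Lipschitz, uniformly in $x$.

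Write $U_h(x)=U_x(h(x))$ and $\rho=n^{-2/(2+p)}\le\rho_n$. Let $\hat{\mathbb E}'$ be the average over an independent copy of the sample, and let $\zeta_i$ be independent uniform signs. Jensen's inequality, followed by random exchange of paired sample points, gives

$$\begin{aligned}&\mathbb E\sup_h\Big[\mathbb E_XU_h-2\hat{\mathbb E}U_h-\tfrac\rho2\|h\|_{\mathcal B}^2\Big]\\&\quad\le\mathbb E\sup_h\Big[\tfrac32(\hat{\mathbb E}'-\hat{\mathbb E})U_h-\tfrac12(\hat{\mathbb E}'+\hat{\mathbb E})U_h-\tfrac\rho2\|h\|_{\mathcal B}^2\Big]\\&\quad\le3\,\mathbb E\sup_h\Big[\frac1n\sum_i\zeta_iU_h(x_i)-\tfrac13\hat{\mathbb E}U_h-\tfrac\rho6\|h\|_{\mathcal B}^2\Big].\end{aligned}$$

Since $U_h\ge U_h^2$, this is at most $C\rho$ by (6), applied with $N_i=\zeta_iU_{x_i}$ and $\theta=1/6$. Finally, take $h=(\bar f,\bar\Lambda/\lambda)$. Lemma 2 gives $\frac12\|h\|_{\mathcal B}^2\le\Omega(\bar f)+\Omega(\bar\Lambda)$. □

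### E.4 Proofs for Section D.1

*Proof of Theorem 2.* Put $\vartheta=\delta^{2/3}$.

**(a)** For the upper bound, set $t=\delta/\eta\le1$, $w=u+tv$ and $w_\star=u_\star+tv_\star$. Output $y=\Pi_{\mathcal Y}w$. The projection inequality $(w-y)^{\mathsf T}(u_\star-y)\le0$ gives

$$|u_\star-y|^2+t\,v_\star^{\mathsf T}(u_\star-y)\le(w_\star-w)^{\mathsf T}(u_\star-y)\le\tfrac12|w-w_\star|^2+\tfrac12|u_\star-y|^2.$$

Thus $t\,e(y)\le\frac12|w-w_\star|^2$, and $\mathbb Ee(y)\le(\delta+t\eta)^2/(2t)=2\delta\eta$.

For the lower bound, choose $y_0,y_1\in\mathcal Y$ at maximal distance. The unit vector $\xi=(y_0-y_1)/|y_0-y_1|$ is normal to $\mathcal Y$ at $y_0$. Take $\delta$ small enough that $\vartheta\le\min\{1/2,|y_0-y_1|\}$, and set $\kappa=\min\{1,\eta\delta^{-1/3}\}$.

Let $(u,v)=(y_0-\vartheta\xi,0)$ be deterministic. Let $(u_\star,v_\star)$ equal $(y_0,\kappa\xi)$ with probability $\vartheta$, and $(u,0)$ otherwise. This input has accuracy $(\delta,\eta)$. Any output $y$ has depth $a=\xi^{\mathsf T}(y_0-y)\ge0$. Considering $a\ge\vartheta/2$ and $a<\vartheta/2$ separately,

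$$\mathbb Ee(y)\ge\vartheta\kappa a+\tfrac14(\vartheta-a)^2\ge\frac{\kappa\vartheta^2}{16}=\frac1{16}\min\{\delta\eta,\delta^{4/3}\}.$$

Projection has error at most $\delta+\delta^2/2$, by nonexpansiveness. Its error is at least $\delta$ on the input $u=y_0-\delta\xi$, $u_\star=y_0$, $v=v_\star=\xi$.

**(b)** Output $y=\Pi_Ju$, where $J=\{j\in I_\le:g_j(u)\ge-\|G\|\vartheta\}$. Put $a=|u-u_\star|$. Then $\varrho_J(u)\le\|G\|\max\{a,\vartheta\}$, so Lemma 1 gives $|y-u_\star|\le C\max\{a,\vartheta\}$.

Suppose $a\le\vartheta$. For small $\delta$, Lemma 1 shows that $\mathcal Y_J$ is nonempty. Moreover, $J$ contains every inequality active at $u_\star$. Hence $v_\star^{\mathsf T}(u_\star-y)=0$ and $e(y)\le C\vartheta^2$.

If $a>\vartheta$, then $e(y)\le C(a+a^2)\le Ca^2/\vartheta$. Altogether, $\mathbb Ee(y)\le C(\vartheta^2+\delta^2/\vartheta)\le C\delta^{4/3}$.

**(c)** Let $t=\sqrt{\delta/2}$. For $a\in\{2,1/2\}$, define

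$$y^a=(at^2,\ t^2/a,\ t)\in\mathcal Y,\qquad\varphi_a(y)=y_1/a+ay_2-4ty_3+2t^2.$$

On $\mathcal Y$, the arithmetic-geometric mean inequality gives $\varphi_a(y)\ge2(y_3-t)^2\ge0$, and $\varphi_a(y^a)=0$. So $v^a=-\frac\eta4\nabla\varphi_a$ is normal to $\mathcal Y$ at $y^a$, and $|v^a|\le\eta$.

Choose $a$ uniformly and set $(u_\star,v_\star)=(y^a,v^a)$. Let $u$ be the midpoint of the two points $y^a$, and let $v=0$. Then $|u-u_\star|=\frac{3\sqrt2}4t^2\le\delta$. Every $y\in\mathcal Y$ satisfies

$$\varphi_2(y)+\varphi_{1/2}(y)=\tfrac52(y_1+y_2)-8ty_3+4t^2\ge5y_3^2-8ty_3+4t^2\ge\tfrac45t^2.$$

Therefore $\mathbb Ee(y)\ge\frac\eta8\cdot\frac45t^2=\delta\eta/20$. □

### E.5 Proofs for Section D.2

*Proof of Theorem 3.* Here $\Omega$ is half the squared norm of the coefficients. By (8) and (9) with $\epsilon=0$, the trained coefficients form the unique saddle point of a strongly convex, strongly concave function.

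We first solve this problem with only the constraint $y\le1$. Every solution below satisfies $\bar f\ge-2$ on the support of $X$. It therefore solves the full problem, with the second multiplier equal to zero.

All contexts will lie on the nonnegative coordinate axes, so the problem splits by axis. Let $t$ be one coordinate of $X$, and put $m_j=\mathbb Et^j$. Let $c$ and $d$ be the corresponding primal and dual coefficients. The first-order conditions are

$$(c+d)m_2+\lambda\mathbb E[tr]+\tau c=\mathbb E[tZ],\qquad\mathbb E[tr]=\tau d,\qquad r=\max\{ct-1,-dt/\lambda\}.$$

We use two consequences. First, the pair

$$c=\frac{\mathbb E[tZ]}{m_2+\tau},\qquad d=0\tag{15}$$

is the solution whenever it satisfies $ct\le1$ on the support.

Second, suppose $Z=2$ on this axis. If $d<0$, then $r\ge0$, contradicting $\mathbb E[tr]=\tau d$. So $d\ge0$. If $c\le0$, then $r\le0$, so $d=\mathbb E[tr]=0$, contradicting the first equation. Thus $c>0$, and the first equation gives $d\le2m_1/m_2$. Since $r\ge ct-1$, the second gives $cm_2-m_1\le\tau d$. Hence

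$$0<c\le\frac{m_1}{m_2}\Big(1+\frac{2\tau}{m_2}\Big).\tag{16}$$

Note also that when $Z=2$, a feasible decision $y$ has excess cost at least $1-y$.

**(a)** Give each of $(1,0)$ and $(1-\delta,0)$ probability $(1-\delta)/2$, with $Z=2$. Give $(0,1)$ probability $\delta$, with $Z=-1$. The primal network $x_1-x_2$ and the dual network $(x_1,0)$ show that this distribution is $\delta$-regular. On the first axis, $m_2\ge1/2$ and

$$(1-\delta)\frac{m_1}{m_2}=1-\frac\delta{1+(1-\delta)^2}\le1-\frac\delta2.$$

If $\tau\le\delta/16$, then (16) gives $\bar f(1-\delta,0)\le(1-\delta/2)(1+4\tau)\le1-\delta/4$. Projection leaves this value unchanged, so the gap is at least $\delta/10$.

If $\tau>\delta/16$, then (15) gives $\bar f(0,1)=-\delta/(\delta+\tau)$. The gap is at least $\frac\delta2\big(\frac\tau{\delta+\tau}\big)^2\ge\delta/578$.

A feasible network has first coefficient at most $1$. It therefore loses at least $\delta$ at $(1-\delta,0)$, and its gap is at least $\delta/3$.

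**(b)** We construct two distributions with the same trained primal network. All contexts lie on the first axis. Put $\vartheta=\delta^{2/3}\le1/4$ and $t_0=1-\vartheta$.

*Case $\tau\le\vartheta/24$.* In the first distribution, $Z=2$, and $t$ equals $t_0$ with probability $\vartheta$ and $1$ otherwise. It is $\delta$-regular because $\mathbb E(t-1)^2=\vartheta^3=\delta^2$. Here $m_2\in[3/4,1]$ and $m_2-t_0m_1=\vartheta(1-\vartheta)$. By (16), its trained coefficient $c$ satisfies

$$0<z_0:=ct_0\Big(1+\frac\tau{t_0^2}\Big)\le\Big(1-\frac{3\vartheta}4\Big)(1+3\tau)(1+2\tau)\le1-\frac\vartheta2.$$

The second distribution is the point mass at $(t,Z)=(t_0,z_0)$. Its optimal rule is a network with $\Omega\le1$, and its multiplier is zero. By (15), its trained coefficient is also $c$.

The repair must return the same $y$ at $t_0$ for both distributions. If $y\le1-\vartheta/4$, the first gap is at least $\vartheta^2/4$. Otherwise, the second gap is at least $\vartheta^2/32$.

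*Case $\tau>\vartheta/24$.* The first distribution is the point mass at $(t,Z)=(1,-1)$. The second is uniform on $(t,Z)=(0,0)$ and $(1,z_1)$, where $z_1=-(1+2\tau)/(1+\tau)\in[-2,-1]$. In both, the optimal rule is a network with $\Omega\le2$ and the multiplier is zero. By (15), both give $c=-1/(1+\tau)$.

Their optimal decisions at $t=1$ differ by $\tau/(1+\tau)\ge\vartheta/25$. One of the two gaps is therefore at least $\frac14(\vartheta/50)^2=10^{-4}\delta^{4/3}$.

For attainment, take $\lambda=1$ and $\tau=\delta^2$. The population form of Proposition 2 gives $\|\bar f-f_\star\|^2\le C\delta^2$. Now apply the repair from Theorem 2(b).

**(c)** Let $Z=2$, and let $t$ be uniform on $t_1=1$ and $t_2=1-\delta$. This distribution is $\delta$-regular. Give the dual network the activation $(\mathbf 1\{t=t_1\},\mathbf 1\{t=t_2\})$, with coefficients $d_1,d_2$.

The dual conditions read $r_i=2\tau d_i$, where $r_i=\max\{ct_i-1,-d_i/\lambda\}$. They force $r_i=[ct_i-1]_+$. The primal condition is

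$$c(m_2+\tau)+\tfrac12\sum_it_i(d_i+\lambda r_i)=2m_1.$$

It follows that $c>0$ and $d_1\le4$, so $c\le1+8\tau\le1+\delta/2$. Hence $0<ct_2\le1-\delta/2$. At this context the multiplier and the residual vanish, and both slacks are positive. Algorithm 1 therefore returns $ct_2$ unchanged, and its gap is at least $\delta/4$. □
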